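\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\xrightarrow{\ d\ }}

\title{Estimation of polynomial drift in SDE driven by fractional Brownian motion at and near the bifurcation point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of $dX=(aX^m+bX)\,dt+cX\,dB^H$, $a<0$, is estimated for every $H\in(0,1)$ and on both sides of the bifurcation at $b=0$. The information on $a$ is shown to be asymptotically proportional to the running maximum of $bt+cB^H_t$. This gives a single limit theorem for the maximum likelihood estimator in all regimes where $a$ can be estimated, the optimal rate $T^{H/2}$ at $b=0$, and confidence regions that are valid uniformly through the bifurcation. The proof rests on a ratio ergodic theorem with an infinite limit measure.
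\end{abstract}

\section{Introduction}

The Verhulst and Landau--Ginzburg equations with a fluctuating growth rate are the cases $m=2$ and $m=3$ of the stochastic differential equation (SDE)
\begin{equation}\label{sde}
X_t=\xi+\int_0^t(aX_s^m+bX_s)\,ds+c\int_0^tX_s\,dB_s .
\end{equation}
Here $B=B^H$ is a fractional Brownian motion (fBm), $\xi>0$, $a<0$, $c>0$ and $m>1$. We allow every $H\in(0,1)$ and read \eqref{sde} as $d\ln X=(aX^{m-1}+b)\,dt+c\,dB$. This is the Riemann--Stieltjes equation for $H>1/2$ and the Stratonovich equation for $H=1/2$.

Kubilius, Skorniakov and Melichov \cite{KSM} solved \eqref{sde} pathwise for $H>1/2$ and estimated $H$ and $c$ on a fixed time interval. The drift cannot be identified on such an interval. We estimate it from the path on $[0,T]$ as $T\to\infty$. Since a continuous record determines $H$ and $c$, we treat them as known, together with the degree $m$.

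For $b>0$ the solution approaches a stationary process, and for $b<0$ it dies out. At $b=0$ it stays near zero most of the time and has rare bursts. Only the bursts carry information on $a$. An observer does not know the regime in advance, so the limit theory should also cover sequences $b=b_T\to0$.

Likelihood theory for fractional equations is well developed for linear drift, including the boundary case \cite{KL,Ta}. For nonlinear drift, consistency was studied in \cite{TV}, while \cite{HNZ,LNT,PTV} work under dissipativity conditions that make the solution ergodic. For null recurrent Markov diffusions, inference \cite{HK} relies on the ratio ergodic theorem and the Darling--Kac law \cite{DK}. Both use the Markov property, which fails for $H\ne1/2$. To our knowledge, neither an ergodic theorem nor a limit law for a drift estimator was known for \eqref{sde} at $b=0$ when $H\neq1/2$.

The closest probabilistic results concern persistence of fBm. A formula of Molchan \cite{Mo} gives in effect the decay of the single moment $\E X_t^{m-1}$ at $b=0$. Aurzada, Buck and Kilian \cite{ABK} found the macroscopic limit of fBm under the corresponding weight. Recently M\"onch \cite{Mon} obtained the local limit of fBm at its maximum for $H<1/2$, and sharp persistence asymptotics appear in \cite{Mon,Sh}. We need a loss of memory of a related kind, but conditionally on the past and with a polynomial rate. We obtain it by coupling Langevin dynamics, as Funaki and Spohn \cite{FS} did for interface models, in a norm weighted in the manner of Combes and Thomas \cite{CT}.

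Section 2 states the results and Section 3 collects facts on fBm. Section 4 proves an ergodic estimate for the solution that is uniform near $b=0$. The main theorems are derived in Section 5, and Section 6 gives examples.

\section{Main results}

Write $B_t=\int_0^tK_H(t,s)\,dw_s$, where $w$ is a Brownian motion generating the same filtration $(\mathcal F_t)$ as $B$. If $f$ is H\"older continuous of order greater than $(H-1/2)^+$, define $\cK f$ by $\int_0^tK_H(t,s)\cK f(s)\,ds=\int_0^tf(s)\,ds$. The operator $\cK$ is causal. For adapted $f,g$ put
\[
\langle f,g\rangle_T=\int_0^T\cK f\,\cK g\,dt,\qquad \|f\|_T^2=\langle f,f\rangle_T,\qquad \Delta_T(f)=\int_0^T\cK f\,dw .
\]
The function $\cK1$ is a multiple of $t^{1/2-H}$, and $\|1\|_T^2=T^{2-2H}/\lambda_H$ with $\lambda_H=2H\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$; see \cite{NVV}.

By Girsanov's theorem (\cite{NO}, \cite[Ch.~7]{LS}), the log-likelihood ratio of $(a',b')$ to the true value $(a,b)$ is
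\[
\ell_T(a',b')=\Delta_T(f)-\tfrac12\|f\|_T^2,\qquad f=c^{-1}\big((a'-a)X^{m-1}+b'-b\big).
\]
The maximum likelihood estimator $(\widehat a_T,\widehat b_T)$ maximizes this quadratic polynomial over $\R^2$. The observed information on $\ln|a|$, with $b$ unknown, is
\[
\cI_T=(a/c)^2\min_{\lambda\in\R}\|X^{m-1}-\lambda\|_T^2 .
\]
Finally, let
\[
M_T=(m-1)\max_{t\le T}(bt+cB_t),\qquad n_T=(m-1)\max_{t\le T}(bt+ct^H).
\]

\begin{thm}\label{t1}
Let $0<H<1$ and $b=b_T\to b_\infty\in\R$ as $T\to\infty$.

{\rm(i)} If $b_\infty\ge0$, then $\cI_T/M_T$ tends in probability to a constant $j\in(0,\infty)$. For $b_\infty=0$ this constant depends only on $H$. Moreover,
\[
\Big(\sqrt{jM_T}\,\Big(\frac{\widehat a_T}a-1\Big),\ \frac{T^{1-H}}{c\sqrt{\lambda_H}}\Big(\widehat b_T-b-b^+\Big(\frac{\widehat a_T}a-1\Big)\Big)\Big)\tod\mathcal N(0,I_2),
\]
and $2\ell_T(\widehat a_T,\widehat b_T)\tod\chi^2_2$.

{\rm(ii)} Suppose in addition that $T^{1-H}b_T$ has a limit in $[-\infty,\infty]$. Then $M_T/n_T\tod\zeta>0$ and
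\[
\sqrt{n_T}\,(\widehat a_T/a-1)\tod\eta/\sqrt{j\zeta},
\]
where $\eta$ is standard normal and independent of $\zeta$. This limit is optimal in the following sense. Let $\E_u$ refer to the parameter $(a,b)+u\,n_T^{-1/2}(a,b^+)$. For every estimator $\widetilde a_T$ and every bounded continuous nondecreasing $l\ge0$,
\[
\lim_{K\to\infty}\liminf_{T\to\infty}\sup_{|u|\le K}\E_u\,l\big(|\sqrt{n_T}(\widetilde a_T/a-1)-u|\big)\ge\E\,l\big(|\eta|/\sqrt{j\zeta}\big),
\]
with equality for $\widehat a_T$.

{\rm(iii)} If $b_\infty<0$, the laws corresponding to any two negative values of $a$ are mutually contiguous. Hence no estimator of $a$ is consistent.
\end{thm}

Thus $M_T$ plays the role of the sample size. By self-similarity it behaves as follows.
\begin{center}
\begin{tabular}{l|l}
regime & $M_T/(m-1)$, asymptotically in law\\ \hline
$T^{1-H}b\to+\infty$ & $bT$\\
$T^{1-H}b\to\gamma\in\R$ & $T^H\max_{t\le1}(\gamma t+cB_t)$\\
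$T^{1-H}b\to-\infty$, $b\to0$ & $|b|^{-H/(1-H)}\max_{t\ge0}(cB_t-t)$
\end{tabular}
\end{center}
The $\chi^2_2$ likelihood ratio region requires no knowledge of $j$ or of the regime. Its coverage tends to the nominal level uniformly over $-\eps_T\le b\le b_0$, for any $\eps_T\to0$ and $b_0>0$.

The next theorem describes the solution at the bifurcation point. For $b>0$ let $\pi_b$ be the marginal law of the positive stationary solution.

\begin{thm}\label{t2}
Let $0<H<1$ and $b=0$. There is an infinite Radon measure $\mu$ on $(0,\infty)$, independent of $\xi$, such that
\begin{equation}\label{ratio}
\frac1{M_T}\int_0^Tf(X_t)\,dt\longrightarrow\mu(f)\quad\text{a.s.}
\end{equation}
for every continuous $f$ with $|f(x)|\le Cx^{m-1}(1+x)^p$ for some $C,p$. In particular,
\[
T^{-H}\int_0^Tf(X_t)\,dt\tod(m-1)c\,\mu(f)\max_{t\le1}B_t .
\]
For the same $f$, $\pi_b(f)/b\to(m-1)\mu(f)$ as $b\downarrow0$.
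\end{thm}

The ratio ergodic theorem extends to polynomial drifts for which no explicit solution is available.

\begin{thm}\label{t3}
Let the drift in \eqref{sde} be $ax^m+\sum_{i=1}^ka_ix^{m_i}$ with $a<0$, $a_i\le0$ and $m_i>m$. Then \eqref{ratio} holds, with a nonzero Radon measure $\mu$, for all continuous $f$ with compact support in $(0,\infty)$.
\end{thm}

\section{Preliminaries}

\subsection{Notation}

Below, $N$ is a large parameter and $L=\ln N$. The constants $C$ and the exponent $\delta>0$ do not depend on $N$ and may change from line to line. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. We write $Y=O_*(x)$ if
\[
\|Y\|_{L^p}\le C(pL)^Cx\quad\text{for all }p\ge2 .
\]
The class $O_*(1)$ is closed under products, under maxima of $N^C$ variables with common constants, and under changes of measure with density at most $N^C$. For the last two properties, use the exponent $p\vee L$. If $Y=O_*(1)$, then $\PP(|Y|>L^C)$ is negligible for a suitable $C$, and hence
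\begin{equation}\label{tame}
\E|YY'|\le L^C\,\E|Y'|+\text{negligible}\cdot\|Y'\|_{L^2}.
\end{equation}

\subsection{Several results on fBm}

Let $W$ be a two-sided fBm.

\medskip\noindent\emph{\textbf{Cameron--Martin norm.}}
By the spectral representation and Plancherel's theorem, the Cameron--Martin norm of a function $F$ with $F(0)=0$ is given by
\begin{equation}\label{cm}
|F|^2=c_H\int_0^\infty\!\!\int_\R\big(F(t+r)-2F(t)+F(t-r)\big)^2\,dt\,\frac{dr}{r^{2+2H}} .
\end{equation}
The norm $\|f\|_T$ is the least $|F|$ over the extensions $F$ of $\int_0^tf$, $t\in[0,T]$. We use two consequences of \eqref{cm}. Dilating time by a factor $r$ multiplies $|F|$ by $r^{-H}$. If $f$ is $\alpha$-H\"older on an interval of length at most $1$ and vanishes elsewhere, where $\alpha>(H-1/2)^+$, then $|\int_0^\cdot f|\le C\|f\|_{C^\alpha}$.

\medskip\noindent\emph{\textbf{Maximum and association.}}
Molchan \cite{Mo} proved that, as $S\to\infty$ and $x\to0$,
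\begin{equation}\label{mol}
\E\Big(\int_0^Se^{W_s}ds\Big)^{-1}\sim HS^{H-1}\,\E\max_{[0,1]}W,\qquad \PP\big(\max_{[0,1]}W\le x\big)=x^{(1-H)/H+o(1)} .
\end{equation}
The covariances of $(W_s)_{s\ge0}$ are nonnegative. By Pitt's theorem \cite{Pi}, two nonincreasing functionals of this process are nonnegatively correlated.

\medskip\noindent\emph{\textbf{Conditioning on large times.}}
Let $\cG=\sigma(W_s:s\ge R)$ and $W^R_s=W_s-\E[W_s|\cG]$. The process $W^R$ is independent of $\cG$. Its Cameron--Martin space consists of the elements of that of $W$ which vanish on $[R,\infty)$. The increments of $W^R$ and of $W-W^R$ have variances at most those of $W$, and $\operatorname{Var}W^R_s\le\min(s,R-s)^{2H}$ on $[0,R]$.

The process $s^{2H}W_{1/s}$ is again an fBm, and $K_H(1,r)\le Cr^{-|H-1/2|}$ for $r\le1/2$. Hence, for $0<s\le R/2$,
\begin{equation}\label{pred}
\operatorname{Var}\E[W_s|\cG]=s^{2H}\int_0^{s/R}K_H(1,r)^2dr\le Cs^{2H}(s/R)^{2\min(H,1-H)} .
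\end{equation}

\begin{lem}\label{accr}
There is $\theta\in(0,\min(H,1-H))$, depending only on $H$, with the following property. Let $\Sigma$ be the covariance matrix of $W^R$ at finitely many distinct points $s_i\in(0,R)$, and let $\Lambda=\operatorname{diag}(s_i^{-\theta})$. Then for all $u$,
\[
\langle\Lambda^2u,\Sigma^{-1}u\rangle\ge\tfrac29\langle\Lambda u,\Sigma^{-1}\Lambda u\rangle .
\]
\end{lem}

\begin{proof}
First let $\Sigma$ be the covariance matrix of $W$ at distinct positive times. Its entries are $(s_is_k)^HK(\ln s_i-\ln s_k)$, where $K(x)=\cosh Hx-\frac12|2\sinh(x/2)|^{2H}$. The Fourier transform $\widehat K(\lambda)$ is a positive multiple of $\cosh(\pi\lambda)|\Gamma(-H+i\lambda)|^2$; see \cite{NP}. Thus $\widehat K(\lambda)\asymp(1+|\lambda|)^{-1-2H}$.

Near $0$, the function $K$ is smooth up to a smooth multiple of $|x|^{2H}$. At infinity, $K$ and its derivatives are $O(e^{-\min(H,1-H)|x|})$. So for small $\theta$ the Fourier transform of $(e^{-\theta x}-1)K(x)$ is bounded in modulus by $C\theta(1+|\lambda|)^{-1-2H}\le\widehat K(\lambda)/2$. By the Cauchy--Schwarz inequality, the matrix $P=\Sigma^{-1/2}\Lambda\Sigma\Lambda^{-1}\Sigma^{-1/2}$ then satisfies $\|P-I\|\le1/2$. With $z=\Sigma^{-1/2}\Lambda u$,
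\[
\langle\Lambda^2u,\Sigma^{-1}u\rangle=\langle z,P^{-1}z\rangle\ge\tfrac12|P^{-1}z|^2\ge\tfrac29|z|^2 .
\]

Conditioning on finitely many values $W_s$, $s\ge R$, replaces the inverse covariance by a principal submatrix, which preserves the inequality. Let these times increase to a dense subset of $[R,\infty)$. The limit covariance is nonsingular, because the Cameron--Martin space of $W^R$ contains $C_c^\infty(0,R)$. The inequality therefore passes to the limit.
\end{proof}

\section{Solution of SDE with polynomial drift on long intervals}

\subsection{Explicit solution}

Let $\kappa=((m-1)c)^{1/H}$, $\beta=(m-1)b/\kappa$ and $V_t=\kappa^{-1}(m-1)|a|X_{t/\kappa}^{m-1}$. With a new fBm, again denoted by $B$ and extended to $\R$,
\[
d\ln V_t=dZ_t-V_t\,dt,\qquad Z_t=\beta t+B_t .
\]
From now on $T$ is the horizon in the new time. Then
\[
M_T=\max_{[0,T]}Z,\qquad n_T=\max_{t\le T}(\beta t+t^H),\qquad\cI_T=\min_\lambda\|V-\lambda\|_T^2 .
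\]
The function $T\mapsto n_T$ is concave. For $\beta<0$ we have $n_T\asymp\min(T,\tau)^H$, where $\tau=|\beta|^{-1/(1-H)}$. Constants may depend on $V_0$ and on a bound for $|\beta|$.

Put $A_t=\int_0^tV_s\,ds$. The explicit solution in \cite{KSM} comes from the linear equation $(e^Z/V)'=e^Z$, which is valid for all $H$. It gives
\begin{gather}
A_{s+r}-A_s=\ln\Big(1+V_s\int_0^re^{Z_{s+u}-Z_s}du\Big)=Z_{s+r}-Z_s+\ln\frac{V_s}{V_{s+r}},\label{A}\\
\frac1{V_t}=\int_0^te^{\psi_s}ds+\frac{e^{\psi_t}}{V_0},\qquad\psi_s=W_s-\beta s,\quad W_s=B_{t-s}-B_t .\label{V}
\end{gather}
For each $t$, the process $W$ in \eqref{V} is an fBm.

\begin{lem}\label{bounds}
For all $s\ge0$, $r>0$ and $p\ge2$,
\[
\big\|\max_{[s,s+1]}V\big\|_{L^p}\le Cp^C,\qquad\|A_{s+r}-A_s-\beta^+r\|_{L^p}\le Cp^C\min(r,r^H,n_r).
\]
Also $|A_T-M_T|\le C+\ln T+\ln^+\max_{[0,T]}V$ for $T\ge1$.
\end{lem}

\begin{proof}
Let $G$ be the $H/2$-H\"older constant of $Z$ on $[s-1,s+1]$, and let $u=(1+G)^{-2/H}$. For $t\in[s,s+1]$ we have $|\psi|\le1$ on $[0,u]$, so \eqref{V} gives $V_t\le e\max(1/u,V_0)$. As $G$ has Gaussian tails, the first bound follows. It implies the second for $r\le1$. For $1\le r\le\tau$ we have $|\beta|r\le r^H$, and the first form of \eqref{A} suffices.

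Let $r>1\vee\tau$. We have
\[
\ln\int_0^\infty e^{W_u-|\beta|u}du\le\ln(2/|\beta|)+\max_{u\ge0}(W_u-|\beta|u/2).
\]
By scaling, this maximum has $L^p$ norm at most $Cp^C\tau^H$. For $\beta<0$, insert this in the first form of \eqref{A}. For $\beta>0$ it gives $\|\ln V_t\|_{L^p}\le Cp^C(1+\tau^H)$ by \eqref{V}, and the second form of \eqref{A} applies.

The last assertion follows from the two forms of \eqref{A} with $s=0$ and the monotonicity of $A$.
\end{proof}

\subsection{Loss of memory}

Put $\eps_0=(1-H)/2$ and fix four scales $\rho\ll S\ll S'\ll R$ by
\[
R=N^{\eps_0/2},\qquad S'=R^{\theta/4},\qquad S=(S')^{\theta/8},\qquad\rho=S^{1/4}.
\]
The next lemma says that a soft wall acting beyond time $S'$ has almost no effect before time $S$, even though it is unlikely that the path avoids the wall.

\begin{lem}\label{couple}
Let $h$ be continuous on $[0,R]$, and let
\[
U=\int_S^{R-1}e^{W^R_s+h(s)}ds,\qquad U'=\int_S^{S'}e^{W^R_s+h(s)}ds .
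\]
Assume $\E e^{-U}\ge N^{-10}$. Then the laws of $W^R$ under the probability measures proportional to $e^{-U}d\PP$ and $e^{-U'}d\PP$ have a coupling $(x,x')$ with
\[
\E\max_{s\le S}|x_s-x'_s|^2\le L^CS^{-14},
\]
where $C$ does not depend on $h$.
\end{lem}

\begin{proof}
Take a fine grid $(s_i)$ in $(0,R)$. Replace $U$ and $U'$ by the Riemann sums $\sum\omega_ie^{x_i}$ and $\sum\omega_i'e^{x_i}$, where $\omega_i\ge0$ and $\omega_i'=\omega_i\mathbf 1\{s_i\le S'\}$. It suffices to prove the bound uniformly over fine grids and take a weak limit of the interpolated couplings. Both tilted laws have density at most $2N^{10}$ with respect to $\mathcal N(0,\Sigma)$.

These laws are invariant for the diffusion
\[
dx_i=-\big((\Sigma^{-1}x)_i+\omega_ie^{x_i}\big)\,dt+\sqrt2\,dw_i
\]
and for the same diffusion with $\omega'$ in place of $\omega$. Drive both with the same Brownian motions. Time averaging gives a stationary law of the pair $(x,x')$ with the required marginals. The difference $u=x-x'$ is differentiable in time, and stationarity gives $\E[u_i\dot u_i]=0$. Multiply by $s_i^{-2\theta}$ and sum over $i$. Since $u_i(e^{x_i}-e^{x_i'})\ge0$, Lemma \ref{accr} yields
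\begin{equation}\label{energy}
\tfrac29\,\E\langle\Lambda u,\Sigma^{-1}\Lambda u\rangle\le(S')^{-2\theta}\sum_{s_i>S'}\omega_i\,\E\big[|u_i|e^{x_i}\big].
\end{equation}

We claim that the last sum is at most $L^C$. Let $d(s)=\min(s,R-s)$. The maximum of $|W_s^R|/d(s)^H$ over $[1,R-1]$ is $O_*(1)$. By the density bound, so is the maximum of $|u_i|/d(s_i)^H$ over the same range. Also $\E(\sum\omega_ie^{x_i})^2\le CN^{10}$, because $z^2e^{-z}$ is bounded on $[0,\infty)$. By \eqref{tame}, it is enough to bound $\sum d(s_i)^H\omega_i\E e^{x_i}$.

Adding $O(L)$ rescaled bump functions, each of Cameron--Martin norm $O(1)$, we obtain $\chi\in C_c^\infty(0,R)$ with $\chi\ge0$, $\chi\ge d^H$ on $[1,R-1]$ and $|\chi|\le CL$. Integration by parts gives
\[
\sum_i\chi(s_i)\,\omega_i\,\E e^{x_i}=-\E\langle\Sigma^{-1}\chi,x\rangle\le L^C .
\]
Here we used that $\langle\Sigma^{-1}\chi,x\rangle$ is, before tilting, centered Gaussian with variance at most $|\chi|^2$. This proves the claim.

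Finally, $u_i^2\le s_i^{2H+2\theta}\langle\Lambda u,\Sigma^{-1}\Lambda u\rangle$, while $H+\theta<1$ and $(S')^{-2\theta}=S^{-16}$. The lemma follows from \eqref{energy}.
\end{proof}

Let $Y_t(s)=\ln V_{(t-s)^+}$, $s\ge0$, be the past of the solution seen from time $t$. A \emph{test function} is a function $g$ on $C[0,\rho]$ with $|g|\le1$ that is $1$-Lipschitz in the uniform norm.

\begin{prop}\label{memory}
There are probability measures $Q_N$ on $C[0,\rho]$, depending only on $N$ and $H$, such that for $|\beta|\le N^{-\eps_0}$, $t\ge R+1$ and every test function $g$,
\[
\E\Big|\E\big[V_t\big(g(Y_t)-Q_N(g)\big)\,\big|\,\mathcal F_{t-R}\big]\Big|\le N^{-\delta}\,\E V_t+N^{-5}.
\]
\end{prop}

\begin{proof}
We use \eqref{V}. Since $\mathcal F_{t-R}\subset\cG$, it suffices to prove the bound with $\cG$ in place of $\mathcal F_{t-R}$. Write $1/V_t=I+J$ with $I=\int_0^Se^{\psi}$, and put
\[
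J^\circ=J-\int_{R-1}^Re^{\psi},\qquad\widetilde V=\frac{e^{-J^\circ}}I,\qquad\widetilde Y(s)=\psi_s-\ln\int_s^Se^\psi\quad(s\le\rho).
\]
For comparison, $Y_t(s)=\psi_s-\ln(\int_s^Se^\psi+J)$. As in Lemma \ref{bounds}, $1/I=O_*(1)$.

\emph{Step 1: $J$ is very small or very large.} Let $\chi\ge0$ be a rescaled smooth step function that vanishes before $S/2$ and equals $1$ after $S$. Then $|\chi|\le CS^{-H}$. Write $W=W'+\eta\chi/|\chi|$ with $\eta$ standard normal and independent of $W'$.

Given $W'$, both $V_t$ and $\widetilde V$ are nonincreasing in $\eta$. The event $\Omega_0=\{|\ln J|\le S^{H/2}\}$ confines $\eta$ to an interval of length at most $CS^{-H/2}$. Compare the part of this interval inside $[-L,L]$ with the interval of length $1/L$ immediately to its left. The Gaussian density varies by a bounded factor over the two. Therefore
\begin{equation}\label{anti}
\E[V_t;\Omega_0]\le CLS^{-H/2}\,\E V_t+\text{negligible},
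\end{equation}
and the same holds with $\widetilde V$ in place of $V_t$.

\emph{Step 2: replacing $V_t$ by $\widetilde V$.} Outside an event of negligible probability,
\[
1/I\le L^C,\qquad J\le e^{L^C}J^\circ,\qquad\int_\rho^Se^\psi\ge\exp(-L^C\rho^H).
\]
For the second bound, compare the intervals $[R-1,R]$ and $[R,R+1]$. If now $\ln J>S^{H/2}$, then $V_t$ and $\widetilde V$ are negligible. If $\ln J<-S^{H/2}$, then $\widetilde V/V_t-1$ and $\max_{[0,\rho]}|\widetilde Y-Y_t|$ are negligible, because $\rho^H=S^{H/4}$. Together with Step 1 this gives $\E\widetilde V\le2\E V_t+\text{negligible}$, and then
\begin{equation}\label{repl}
\E|V_tg(Y_t)-\widetilde Vg(\widetilde Y)|\le N^{-\delta}\E V_t+\text{negligible}
\end{equation}
for all test functions, including constants. By association, $\E e^{-J^\circ}\,\E I^{-1}\le\E\widetilde V$. Since $|\beta|S\le1$, \eqref{mol} implies
\begin{equation}\label{part}
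\E e^{-J^\circ}\le CS\,\E V_t+\text{negligible}.
\end{equation}

\emph{Step 3: conditioning.} Given $\cG$, we have $\psi=W^R+h$ with $h(s)=\E[W_s|\cG]-\beta s$, and $J^\circ$ equals $U$ plus a nonnegative constant. By \eqref{pred} and the bound on increments, $\max_{[0,S']}|h|=O_*((S')^{-3})$. So at a cost $L^CN^{-10}$ we may restrict to the event
\[
\E[e^{-J^\circ}|\cG]\ge N^{-10},\qquad\max_{[0,S']}|h|\le(S')^{-2}.
\]

Define $Q_N$ as the law of $\widetilde Y$ under the measure proportional to $I^{-1}e^{-U'}d\PP$, where $\widetilde Y$, $I$ and $U'$ are all computed with $\psi=W^R$ and $h=0$. Let $F(\psi)=(g(\widetilde Y)-Q_N(g))/I$. Then
\[
|F(\psi)-F(\psi')|\le C\big(I(\psi)^{-1}+I(\psi')^{-1}\big)\max_{[0,S]}|\psi-\psi'| .
\]
With $h$ held fixed,
\[
\frac{\E[\widetilde V(g(\widetilde Y)-Q_N(g))|\cG]}{\E[e^{-J^\circ}|\cG]}=\frac{\E[e^{-U}F(W^R+h)]}{\E e^{-U}} .
\]
By Lemma \ref{couple}, replacing $U$ by $U'$ changes the right side by at most $L^CS^{-7}$.

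Next replace $h$ by $0$. This multiplies $U'$ by $1+O((S')^{-2})$. On $\{U'\le L^2\}$ it multiplies $e^{-U'}$ by $1+O(L^2(S')^{-2})$, and elsewhere both weights are negligible. The normalizing constant is at least $N^{-10}$, so the ratio again changes by at most $L^CS^{-7}$.

After these two replacements the ratio is $0$, by the definition of $Q_N$. Now \eqref{repl} and \eqref{part} complete the proof.
\end{proof}

\subsection{A uniform ergodic estimate}

Call $(N,T,\beta)$ \emph{admissible} if either $N/2\le T\le N$ and $|\beta|\le N^{-\eps_0}$, or $T>N$ and $\beta=N^{-\eps_0}$. In both cases
\begin{equation}\label{adm}
N^{H/2}\le Cn_N,\qquad\lceil T/N\rceil\,n_N\le Cn_T .
\end{equation}

\begin{prop}\label{erg}
There is a probability measure $Q$ on $C[0,\infty)$, depending only on $H$, such that for admissible triples with $N$ large and all test functions $g$,
\begin{equation}\label{ergo}
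\E\Big|\int_0^TV_t\,g(Y_t)\,dt-Q(g)A_T\Big|\le N^{-\delta}n_T .
\end{equation}
For each fixed $p>0$, the same holds for $g(y)=e^{py(s)}$, uniformly in $s\le\rho$.
\end{prop}

\begin{proof}
Put $z_t=V_t(g(Y_t)-Q_N(g))$, so that $|z_t|\le2V_t$. Take $R+1\le t_0\le t_1\le t_0+N$ and write
\[
\Big(\int_{t_0}^{t_1}z_t\,dt\Big)^2=2\int_{t_0}^{t_1}z_t\int_{t_0}^tz_s\,ds\,dt .
\]
By Lemma \ref{bounds}, the part with $s>t-R$ is $O_*(n_NR^H)$, and $R^H\le CN^{-H/4}n_N$. In the remaining part, the inner integral is $\mathcal F_{t-R}$-measurable and is $O_*(n_N)$. By \eqref{tame} and Proposition \ref{memory}, that part has expectation at most $L^CN^{-\delta}n_N^2$. Hence $\E|\int_{t_0}^{t_1}z_t\,dt|\le N^{-\delta}n_N$. The interval $[0,R+1]$ contributes $O(R^H)$. Summing and using \eqref{adm}, we get \eqref{ergo} with $Q_N$ in place of $Q$.

For $N\le N'\le2N$, both $(N,N,0)$ and $(N',N,0)$ are admissible, and $\E A_N\asymp N^H$ when $\beta=0$. So $|Q_N(g)-Q_{N'}(g)|\le CN^{-\delta}$ uniformly in $g$. These bounds are summable along $2^kN$, and the bounded Lipschitz metric is complete. We obtain consistent limits on the spaces $C[0,r]$, hence a law $Q$ with $|Q_N(g)-Q(g)|\le CN^{-\delta}$.

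Finally, apply \eqref{ergo} with $\beta=0$ and $T=N$ to a smoothed indicator. Since $V_t=O_*(1)$, we get $Q(e^{y(s)}>2L^C)\le CN^{-\delta}$ for $s\le\rho$. For such $s$, this bound also holds with any larger $N$. Truncating $e^{y(s)}$ at $2L^C$ therefore changes $Q(e^{py(s)})$ by at most $N^{-\delta}$ times a power of $L$. It changes the integral in \eqref{ergo} by a negligible multiple of $T$ in $L^1$. The truncated function is a test function times a power of $L$, which proves the last assertion.
\end{proof}

\section{Proof of the main Theorems}

\subsection{Proof of Theorem \ref{t1}}

We first determine the information. Let $\varphi=V-\beta^+$. Let $\widetilde A_t=A_t-\beta^+t$ on $[0,T]$, extended by constants to $\R$, and put
\[
D_r(t)=\widetilde A_{t+r}-2\widetilde A_t+\widetilde A_{t-r}.
\]
Let $\cE_T=|\widetilde A|^2$, and let $\cE_T^\circ$ be the part of the integral \eqref{cm} with $r\le t\le T-r$. This part does not depend on the extension, nor on the constant subtracted from $V$. Hence
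\begin{equation}\label{sand}
\cE_T^\circ\le\cI_T\le\|\varphi\|_T^2\le\cE_T .
\end{equation}
The remaining $t$ with $D_r(t)\ne0$ form a set of measure at most $4r$. By Lemma \ref{bounds},
\begin{equation}\label{bdry}
\E(\cE_T-\cE_T^\circ)\le C\int_0^\infty\min(r,r^H,n_T)^2\,\frac{dr}{r^{1+2H}}\le C\ln(2+n_T).
\end{equation}

\begin{lem}\label{info}
Let $\beta=\beta_T\to\beta_\infty$. If $\beta_\infty\ge0$, then $n_T\to\infty$ and all four quantities in \eqref{sand} equal $jM_T+o_P(n_T)$, where $j=j_H(\beta_\infty)\in(0,\infty)$. If $\beta_\infty<0$, they are bounded in probability.
\end{lem}

\begin{proof}
\emph{Step 1: admissible triples.} We show that for a constant $j=j_H(0)$,
\begin{equation}\label{quant}
\E|\cE_T^\circ-jA_T|\le N^{-\delta}n_T .
\end{equation}
For $r\le t\le T-r$ let $a_r(t)=A_{t+r}-A_{t-r}$. Then $|D_r(t)|\le a_r(t)$ and $\int a_r(t)\,dt\le2rA_T$. For $r\ge1$, Lemma \ref{bounds} gives $D_r(t)=O_*(r^H)$, so
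\[
\E D_r(t)^2\le L^Cr^H\,\E a_r(t)+N^{-5}r^{2H}.
\]
For $r\le1$, $|D_r(t)|$ is at most $a_r(t)$ times the oscillation of $\ln V$ on $[t-r,t+r]$. These two factors are $O_*(r)$ and $O_*(r^H)$, so
\[
\E D_r(t)^2\le L^Cr^{1+2H}\,\E a_r(t)+N^{-5}r^{2+2H}.
\]
Let $r_0=N^\eps$, with $\eps$ so small that $2r_0\le\rho$. By these bounds, the scales $r\notin[1/r_0,r_0]$ contribute at most $L^Cr_0^{-H}n_T$ to $\E\cE_T^\circ$.

For the other scales,
\[
\int_r^{T-r}D_r(t)^2dt=\int_0^{2r}k_r(s)\int_0^TV_t\,e^{Y_t(s)}dt\,ds+O_*(r_0^3).
\]
Here $k_r$ is twice the autocorrelation of $\mathbf 1_{[0,r]}-\mathbf 1_{[-r,0]}$, so $|k_r|\le4r$. By Proposition \ref{erg}, these scales contribute $j_NA_T$, where $j_N$ depends only on $N$ and $H$, up to an $L^1$ error $r_0^CN^{-\delta}n_T$. For small $\eps$ this proves \eqref{quant} with $j_N$ in place of $j$. Comparing $(N,N,0)$ with $(N',N,0)$ as before, we find $|j_N-j|\le CN^{-\delta}$ for some finite $j\ge0$.

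\emph{Step 2: $j>0$.} Take $\beta=0$, $T=N$ and $r\in[1,2]$. Let $x(t)=\widetilde A_{t+r}-\widetilde A_t\ge0$ and $\bar x(t)=k^{-1}\sum_{i=0}^{k-1}x(t+ir)$. Then $\sup\bar x=O_*(k^{H-1})$ and $\|x-\bar x\|_2\le k\|D_r\|_2$, with norms in $L^2(\R)$. From $\|x\|_2^2=\langle x,\bar x\rangle+\langle x,x-\bar x\rangle$ we get
\[
\|x\|_2^2\le4A_T\sup\bar x+k^2\|D_r\|_2^2 .
\]
Suppose $j=0$, and take $k=\lfloor N^{\delta/4}\rfloor$. Then \eqref{bdry} and \eqref{quant} give $\int_1^2\E\|x\|_2^2\,dr=o(T^H)$. On the other hand,
\[
\|x\|_2^2\ge\int_{1/2}^TV_t\,g(Y_t)\,dt,\qquad g(y)=1\wedge\int_0^{1/2}e^{y(s)}ds .
\]
Since $Q(g)>0$, this contradicts \eqref{ergo}.

\emph{Step 3: $\beta_\infty\le0$.} Let $\beta_\infty=0$ and $N=\min(T,|\beta|^{-1/\eps_0})$. If $(N,T,\beta)$ is admissible, the claim follows from \eqref{sand}--\eqref{quant} and the last assertion of Lemma \ref{bounds}.

Otherwise $\beta=-N^{-\eps_0}$ and $T>N$, so $n_T=n_N$. Since $1-\eps_0>H$, with probability tending to one we have $Z_t\le-t^{1-\eps_0}/2$ for all $t\ge N$. Then $M_T=M_N$. Moreover $V_t\le V_0e^{Z_t}$, so the sum of the $C^\alpha$ norms of $V$ over the unit intervals beyond $N$ tends to $0$ in probability for any $\alpha<H$. The remark after \eqref{cm} gives $\cE_T^{1/2}=\cE_N^{1/2}+o_P(1)$. As $\cE_T^\circ\ge\cE_N^\circ$, this case reduces to $T=N$.

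If $\beta_\infty<0$, the same summation over all unit intervals shows that $\cE_T=O_P(1)$.

\emph{Step 4: $\beta_\infty>0$.} The stationary solution
\[
\bar V_t=\Big(\int_0^\infty e^{B_{t-s}-B_t-\beta_\infty s}ds\Big)^{-1}
\]
is ergodic, because the increments of $B$ are. By \eqref{V} and Lemma \ref{bounds}, $\|V_t-\bar V_t\|_{L^2}\to0$ as $t\to\infty$ and $\beta\to\beta_\infty$. Hence $T^{-1}\int_r^{T-r}D_r(t)^2dt\to\E\bar D_r^2$ in $L^1$, where $\bar D_r=\int_0^r\bar V-\int_{-r}^0\bar V$.

The bounds of Step 1, with the moments of Lemma \ref{bounds}, give $\E D_r(t)^2\le C\min(r^{2+2H},r^{2H})$. By dominated convergence, $\cE_T^\circ/T$ tends to a finite constant. This constant is positive because $\bar V$ is not constant. Finally, $M_T/T$ and $n_T/T$ tend to $\beta_\infty$.
\end{proof}

\noindent\emph{\textbf{Proof of Theorem \ref{t1}.}}
Put $u=a'/a-1$ and $v=\beta'-\beta-\beta^+u$. Then
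\begin{equation}\label{llr}
\ell_T=-u\Delta_T(\varphi)+v\Delta_T(1)-\tfrac12\|v-u\varphi\|_T^2 .
\end{equation}
If $\beta_\infty<0$ and $v=0$, this is bounded in probability by Lemma \ref{info}. The same holds with $a$ and $a'$ interchanged, which proves (iii).

Let $\beta_\infty\ge0$. Passing to subsequences, we may assume that $T^{1-H}\beta$ has a limit in $[-\infty,\infty]$. By scaling, $M_T/n_T\tod\zeta\in(0,\infty)$, as in the table of Section 2. The main point is that $\Delta_T(\varphi)$ is asymptotically mixed normal, although its variance is a functional of the same noise.

For $t\le T$, \eqref{sand} and \eqref{bdry} give
\begin{equation}\label{orth}
\E\,\frac{\langle\varphi,1\rangle_t^2}{\|1\|_t^2}=\E\big(\|\varphi\|_t^2-\cI_t\big)\le C\ln(2+n_T)=o(n_T).
\end{equation}
Also $|\langle\varphi,1\rangle_t-\langle\varphi,1\rangle_s|^2\le\|\varphi\|_T^2(\|1\|_t^2-\|1\|_s^2)$ for $s\le t$, and $\|\varphi\|_T^2=O_P(n_T)$. Applying \eqref{orth} on a finite grid, we conclude that for any deterministic $t_1=t_1(T)\in(0,T]$,
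\begin{equation}\label{brack}
\max_{t\le t_1}|\langle\varphi,1\rangle_t|=o_P\big(\sqrt{n_T}\,\|1\|_{t_1}\big).
\end{equation}

By the Dambis--Dubins--Schwarz theorem, $n_T^{-1/2}\Delta_t(\varphi)=\mathsf B(\|\varphi\|_t^2/n_T)$ for a Brownian motion $\mathsf B$, continued independently after the final time. For finitely many deterministic $t_i\le T$ put $\eta_i=\Delta_{t_i}(1)/\|1\|_{t_i}$. If $e$ is a step function with bounded support, then $\int e\,d\mathsf B$ and the $\eta_i$ are terminal values of continuous martingales with deterministic total brackets. By \eqref{brack}, the bracket of $\int e\,d\mathsf B$ with each $\eta_i$ tends to $0$.

The complex exponential martingale of any linear combination of these martingales is bounded and has mean one. Therefore the joint characteristic function of $\int e\,d\mathsf B$ and $(\eta_i)$ factorizes in the limit, as in the asymptotic Knight theorem \cite[Ch.~XIII]{RY}. So $\mathsf B$ is asymptotically independent of $(\eta_i)$.

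The process $\Delta_t(1)$ generates the filtration of $B$ and is self-similar jointly with $B$. Hence $M_T/n_T$ can be approximated in probability, uniformly for large $T$, by continuous functions of finitely many $\eta_i$. To see this, rescale time by $T$ if $T^{1-H}\beta$ has a finite limit. If the limit is $-\infty$, rescale it by a large multiple of $\tau$. If the limit is $+\infty$, then $M_T/n_T\to1$. With Lemma \ref{info} we obtain
\begin{equation}\label{joint}
\Big(\frac{\Delta_T(\varphi)}{\sqrt{n_T}},\ \frac{\|\varphi\|_T^2}{n_T},\ \frac{\Delta_T(1)}{\|1\|_T}\Big)\tod\big(\sqrt{j\zeta}\,\eta,\ j\zeta,\ \eta'\big),
\end{equation}
along a further subsequence if necessary. Here $\eta$ and $\eta'$ are standard normal, and $\eta$ is independent of $(\zeta,\eta')$.

By \eqref{orth}, $\langle\varphi,1\rangle_T/(\|\varphi\|_T\|1\|_T)\to0$ in probability. So the maximizer $(\widehat u,\widehat v)$ of \eqref{llr} satisfies
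\[
\big(\|\varphi\|_T\,\widehat u,\ \|1\|_T\,\widehat v\big)=\Big(-\frac{\Delta_T(\varphi)}{\|\varphi\|_T},\ \frac{\Delta_T(1)}{\|1\|_T}\Big)+o_P(1),
\]
and twice the maximum is the squared length of this vector plus $o_P(1)$. Returning to the original time unit gives (i) and the limit law in (ii).

Finally, \eqref{llr} with $v=0$ and \eqref{joint} show that the family in (ii) is locally asymptotically mixed normal with information $j\zeta$. The rescaled error $\sqrt{n_T}\,\widehat u$ equals the score divided by the information, up to $o_P(1)$. In such a family the stated minimax bound holds, and every estimator with this property attains it \cite[Theorem 7.12]{Ho}. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $\beta=0$. By \eqref{mol} and the Borel--Cantelli lemma along dyadic times, for every $\eps>0$ we have $M_T\ge T^{H-\eps}$ eventually, almost surely. Lemma \ref{bounds} then gives $A_T/M_T\to1$ a.s.

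Let $g\ge0$ be a bounded Lipschitz function on some $C[0,r]$, or let $g(y)=e^{py(0)}$. Take $T_k=k^K$ with $K\delta>2$. By \eqref{ergo} and the Borel--Cantelli lemma,
\[
\int_0^{T_k}V_t\,g(Y_t)\,dt=Q(g)A_{T_k}+O(T_k^{H-\delta/2})\quad\text{a.s.}
\]
Also $A_{T_{k+1}}-A_{T_k}=O_*((T_k/k)^H)$ with $N=T_k$, so $A_{T_{k+1}}/A_{T_k}\to1$ a.s. By monotonicity,
\begin{equation}\label{as}
\frac1{A_T}\int_0^Tg(Y_t)\,dA_t\longrightarrow Q(g)\quad\text{a.s.}
\end{equation}
A countable family of such $g$ determines weak convergence. So \eqref{as} extends to all bounded continuous $g$, and to continuous functions of $y(0)$ bounded by a polynomial in $e^{y(0)}$. This is \eqref{ratio}, with
\[
\mu(dx)=\frac{Q_0(dx)}{(m-1)|a|x^{m-1}},
\]
where $Q_0$ is the law of $\big(\kappa e^{y(0)}/((m-1)|a|)\big)^{1/(m-1)}$ under $Q$.

For the last assertion, fix a small $\beta>0$, take $N=\beta^{-1/\eps_0}$, divide \eqref{ergo} by $T$ and let $T\to\infty$. For functions of $y(0)$ this gives $|\beta^{-1}\E[\bar V_0\,g(\ln\bar V_0)]-Q(g)|\le N^{-\delta}$. Now let $\beta\downarrow0$ and extend the class of functions as above.

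It remains to show that $\mu$ is infinite, or equivalently that $\widetilde\mu(dy)=e^{-y(0)}Q(dy)$ is. Let $\sigma_ry=y(r+\cdot)$. Let $F$ and $\chi$ be Lipschitz functions on some $C[0,r']$, with values in $[0,1]$, that vanish when $y(0)$ is below some level. Then
\[
\int_0^T\chi(Y_t)F(\sigma_rY_t)\,dt\le r+\int_0^TF(Y_t)\,dt,
\]
so \eqref{as} gives $\widetilde\mu(\chi\cdot F\circ\sigma_r)\le\widetilde\mu(F)$. Letting $\chi\uparrow1$, we get $\widetilde\mu\circ\sigma_r^{-1}\le\widetilde\mu$.

If $\widetilde\mu$ were finite, it would therefore be shift invariant. By Birkhoff's theorem, $r^{-1}\int_0^re^{y(s)}ds$ would then have a positive limit $Q$-a.s. But take $g(y)=1\wedge\rho^{-1}\int_0^\rho e^{y(s)}ds$. Lemma \ref{bounds} gives $g(Y_t)=O_*(\rho^{H-1})$ for $t\ge\rho$. So \eqref{ergo} shows that $Q(g)\to0$ as $N\to\infty$, a contradiction. \qed

\subsection{Proof of Theorem \ref{t3}}

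We first show that
\begin{equation}\label{cons}
\int_0^\infty e^{y(s)}ds=\infty\quad Q\text{-a.s.}
\end{equation}
The proof of \eqref{anti} remains valid with $\rho$ in place of $S$. With the corresponding $J$ and $g(y)=\exp(-\int_0^\rho e^{y(s)}ds)$, we have $g(Y_t)=V_tJ\le1$ for $t\ge\rho$. Off $\Omega_0$, the expectation of $V_t^2J$ is negligible. Thus $\E[V_tg(Y_t)]\le N^{-\delta}\E V_t+\text{negligible}$. By \eqref{ergo}, $Q(g)\to0$ as $N\to\infty$, which is \eqref{cons}.

The substitution of Section 4.1 turns the new equation into
\[
d\ln V'=dB-V'\gamma(V')\,dt,
\]
where $\gamma\ge1$ is nondecreasing and has polynomial growth. Let $V$ be the explicit solution with the same noise and initial value. The ratio $q=V/V'$ solves
\[
\dot q=V\big(\gamma(V/q)-q\big),\qquad q_0=1 .
\]
Hence $q\ge1$, and two solutions of this equation approach each other at least at the rate $e^{-A}$. For $t\ge r$, let $q_t^r$ be the value at $t$ of the solution started from $1$ at time $t-r$. It is a continuous functional of $Y_t$ on $[0,r]$, and
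\[
0\le q_t-q_t^r\le\int_0^{t-r}\gamma(V_s)e^{-(A_t-A_s)}dA_s .
\]
The $dA_t$-integral of the right side over $\{t\le T:A_t-A_{t-r}>K\}$ is at most $e^{-K}\int_0^T\gamma(V)\,dA$. By \eqref{as}, almost surely,
\[
\limsup_{T\to\infty}\frac1{A_T}\int_r^T\big(1\wedge(q_t-q^r_t)\big)\,dA_t\le Q\Big(\int_0^re^{y(s)}ds\le K\Big)+e^{-K}Q\big(\gamma(e^{y(0)})\big).
\]
By \eqref{cons}, the right side tends to $0$ when $r\to\infty$ and then $K\to\infty$.

Let $f$ be continuous with compact support in $(0,\infty)$. The function $f(v/q)/v$ is bounded on $v>0$, $q\ge1$, and it is uniformly continuous in $q$, uniformly in $v$. By \eqref{as}, $A_T^{-1}\int_r^Tf(V_t/q^r_t)\,dt$ converges a.s. to a constant for each $r$. The preceding estimate shows that $A_T^{-1}\int_0^Tf(V'_t)\,dt$ does too.

The limit is a positive linear functional of $f$. It is nonzero because $\ln V'=\ln V-\ln q$ is tight under $dA/A_T$. Indeed, $\ln V$ is tight by \eqref{as}, and $\int_0^Tq\,dA\le1+\int_0^T\gamma(V)\,dA$. \qed

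\section{Examples}

For the Verhulst equation ($m=2$) at $b=0$, Theorem \ref{t1} gives
\[
T^{H/2}\Big(\frac{\widehat a_T}a-1\Big)\tod\frac{\eta}{\sqrt{c\,j_H(0)\max_{t\le1}B_t}},\qquad T^{1-H}\,\widehat b_T\tod\mathcal N(0,c^2\lambda_H),
\]
with $\eta$ independent of $B$. For the Landau--Ginzburg equation ($m=3$), the quantity under the root doubles. A larger $H$ improves the rate for $a$ and worsens the rate for $b$. The two rates coincide at $H=2/3$.

The constants are explicit for $H=1/2$. In that case $\bar V_0$ has the gamma law with shape $2\beta$ and rate $2$. So $j_{1/2}(\beta)=\operatorname{Var}\bar V_0/\beta=1/2$ for $\beta>0$. By Theorem \ref{t2}, $e^{y(0)}$ is exponential with rate $2$ under $Q$, whence $j_{1/2}(0)=1/2$ as well. For $H\ne1/2$ we have no closed form for $j_H$ or $\mu$. The confidence regions of Section 2 do not require one.

\end{document}
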